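# A Polynomial-Time Approximation Scheme for Linear Classifiers with Dataset Constraints on Concentrated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requirements on coverage, churn, fairness and recall are constraints on a classifier's prediction rates over several datasets. For linear classifiers the resulting training problem is non-convex, and existing methods return a local solution or a random mixture of models. We show that on concentrated data a single linear classifier can be found that is globally optimal and feasible, both to within any fixed additive error. The time is polynomial in the dimension and in the numbers of datasets and constraints. For ramp rates, the weights must have bounded norm, and each dataset must be a constant share of some population with bounded mean and Poincaré constant. For exact 0/1 rates, the populations must be log-concave with comparable means and covariances. Labels and groups are arbitrary, and every dataset may have its own population. The proof rests on a Lindeberg-type condition for log-concave distributions: every direction with a noticeably non-Gaussian marginal correlates with one of polynomially many vectors. Under the randomized exponential time hypothesis, log-concavity of all one-dimensional marginals is not enough. Our exponents are large, so the results are theoretical.

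## 1 Goals for a single classifier

Goh et al. (2016) observed that many requirements on a deployed classifier can be written in terms of its positive prediction rates on unlabeled datasets. They posed the training of a linear classifier under such constraints, smoothed the problem with a ramp, and proposed a majorization-minimization method. We ask when their problem can actually be solved. A full answer should have four properties.

**Global optimality:** Majorization-minimization needs a feasible starting point, and its result depends on that point. We want to compete with the best feasible classifier, with no starting point supplied.

**One model:** Lagrangian methods generally return a distribution over classifiers. A mixture that meets the constraints may have no component that does. We want one weight vector and one bias.

**Many goals:** A recall requirement for each of many countries involves many datasets, drawn from different populations. The running time should be polynomial in their number. Ratio metrics, such as precision, should be allowed in the objective.

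**Arbitrary subpopulations:** Datasets are cut out of a population by labels, group membership, a deployed model's predictions, or biased sampling. We assume nothing about these selection rules except that they keep enough of the population. We never sample the population itself.

Some assumption on the populations is needed, since minimizing error alone is NP-hard (Guruswami and Raghavendra, 2009). We show that a Poincaré inequality gives all four properties, up to an additive error, for ramp rates when weights and means are bounded (Theorem 1). Log-concavity, with comparable means and covariances, does the same for 0/1 rates (Theorem 2).

Two examples show what constraints add to ordinary learning. Neither involves labels.

First, let the datasets be $N(0,I)$ and $N(0,\Sigma_i)$ for $i=1,2,\dots$. Fixing a coverage in $(0,1/2)$ on each prescribes every ratio $w^\top\Sigma_iw/\|w\|^2$. This is an arbitrary system of quadratic equations on the sphere.

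Second, let $x$ be uniform on an unknown rotation of $[-1,1]^d$. Ask for coverage $0$ on $x$ and $1/4$ on $2x$. An axis of the cube achieves this, but no classifier with a nearly Gaussian score does. A solver must therefore find the exceptional directions in which the central limit theorem fails.

## 2 Optimization problem

We have sample access to distributions $\mathcal D_1,\dots,\mathcal D_k$ on $\mathbb R^d$, where $d\ge2$. With the ramp $\sigma(z)=\max\{0,\min\{1,\frac12+z\}\}$, the 0/1 rate and the ramp rate are
$$s(\mathcal D;w,b)=\Pr_{x\sim\mathcal D}[\langle w,x\rangle>b],\qquad r(\mathcal D;w,b)=\mathbb E_{x\sim\mathcal D}\,\sigma(\langle w,x\rangle-b).$$
Write $\mathbf s(w,b)$ and $\mathbf r(w,b)$ for the vectors of the $k$ rates.

A *goal* is an efficiently computable function $G:[0,1]^k\to[-1,1]$, given together with a probability vector $\omega$ such that
$$|G(\mathbf r)-G(\mathbf r')|\le\sum_i\omega_i|r_i-r_i'|.\tag{1}$$
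It need not be convex. After normalization, every linear combination of positive and negative rates is a goal.

*Table 1: Examples of goals. Here $\pi_\pm$ are the shares of the two parts of a population.*

| Metric | Goal |
|---|---|
| Deviation from coverage $\theta$ | $\lvert r_i-\theta\rvert$ |
| Error (split by label) or churn (split by deployed prediction) | $\pi_+(1-r_+)+\pi_-r_-$ |
| Violation of the 80% rule | $(0.8r_B-r_A)/1.8$ |
| Negated precision, with the denominator floored at $\theta$ | $-\frac\theta2\,\pi_+r_+/\max\{\theta,\pi_+r_++\pi_-r_-\}$ |

Given goals $G_0,\dots,G_m$ with weights $\omega^{(0)},\dots,\omega^{(m)}$, we study two problems.

**Problem 1.** *0/1 rates*
$$\text{minimize } G_0(\mathbf s(w,b))\quad\text{s.t.}\quad G_j(\mathbf s(w,b))\le\gamma_j,\quad j=1,\dots,m.$$

**Problem 2.** *Ramp rates*
$$\text{minimize } G_0(\mathbf r(w,b))+\tfrac\lambda2\|w\|^2\quad\text{s.t.}\quad G_j(\mathbf r(w,b))\le\gamma_j,\quad j=1,\dots,m.$$

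For linear goals these are the population versions of the first two problems of Goh et al. We omit the regularizer from Problem 1 because 0/1 rates are invariant under positive scaling.

**Definition 1.** Let $\ell\ge3$. A distribution $\mathcal D$ is *$(R,\ell)$-concentrated* if $\mathcal D\le e^\ell P$, as measures, for some distribution $P$ whose mean has norm at most $R$ and which satisfies
$$\operatorname{Var}_Pf\le R^2\,\mathbb E_P\|\nabla f\|^2\quad\text{for all }f\in C^1.$$

Thus $\mathcal D$ is any subpopulation of $P$ with share at least $e^{-\ell}$. For example, $P$ may be any centered $R$-Lipschitz image of a standard Gaussian. Log-concave populations qualify by the recently proved Kannan–Lovász–Simonovits conjecture.

**KLS theorem** (Bizeul et al., 2026, Theorem 1.1). *A log-concave $P$ satisfies the displayed inequality with $R^2=C\|\operatorname{Cov}P\|$.*

Throughout, $C$ and $c$ are positive absolute constants, poly is a fixed polynomial, and $0<\epsilon\le1/10$. Our algorithms use real arithmetic, Gaussian sampling and exact singular value decompositions.

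**Theorem 1.** *Let every $\mathcal D_i$ be $(R,\ell)$-concentrated. Suppose Problem 2 has feasible points with $\|w\|\le B$, and let $\mathrm{OPT}_B$ be the infimum of its objective over them. Given $R,\ell,B,\epsilon$, a randomized algorithm running in time*
$$(m+1)\,(dk)^{\mathrm{poly}((1+RB)\ell/\epsilon)}$$
*returns, with probability at least $0.9$, a pair $(w,b)$ that violates no constraint by more than $\epsilon$ and has objective at most $\mathrm{OPT}_B+\epsilon(1+\lambda B^2)$.*

If $\lambda>0$ and a feasible point $(w^{(0)},b_0)$ is known, then $B^2=\|w^{(0)}\|^2+2/\lambda$ makes $\mathrm{OPT}_B$ the unrestricted optimum, because $G_0$ varies by at most $1$.

**Theorem 2.** *Let $\mathcal D_i\le P_i/p$, with each $P_i$ log-concave. Suppose that, in some common but unknown affine coordinates, $I\preceq\operatorname{Cov}P_i\preceq\kappa I$ and $\|\mathbb E_{P_i}x\|^2\le\kappa$ for all $i$. Suppose Problem 1 is feasible. Given $p,\kappa,\epsilon$, a randomized algorithm running in time*
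$$(m+1)\,(dk)^{\mathrm{poly}(\kappa/(p\epsilon))}$$
*returns, with probability at least $0.9$, a deterministic linear classifier that violates no constraint by more than $\epsilon$ and has objective at most $\epsilon$ above the optimum.*

When all datasets come from one log-concave population, $\kappa=1$ whatever its mean and covariance.

Both theorems use the same search. It writes the unknown solution as $w^*=a+z$, where $a$ is the part found so far. If the score $\langle z,x\rangle$ is not Gaussian given $\langle a,x\rangle$, we can improve $a$. If it is Gaussian, only its variances matter, and we can replace $z$ by a random vector with the same variances. The output may be far from $w^*$.

### 2.1 Finding the non-Gaussian directions

The normalized cumulant tensors $c_t(\mathcal D)$ are the symmetric tensors defined by
$$\ln\mathbb E_{\mathcal D}\,e^{\langle\theta,x\rangle}=\sum_{t\ge1}\langle c_t(\mathcal D),\theta^{\otimes t}\rangle.$$
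So $c_1$ is the mean and $2c_2$ is the covariance.

Let $A$ be a symmetric tensor of order $t$. We write $A[v_1,\dots,v_j]$ for its contraction with $j$ vectors, and $A[v^j]$ when they are equal. Its *flattenings* are its reshapings into $d^j\times d^{t-j}$ matrices, for $1\le j<t$. Let $\|A\|$ be the largest operator norm of a flattening, or the Euclidean norm if $t=1$. It is at most the Frobenius norm $\|A\|_F$.

Concentration bounds $\|c_t\|$ independently of the dimension (Appendix A). For such a tensor, Algorithm 1 has an inverse-polynomial chance of correlating with any given direction in which the tensor is large (Appendix B).

> **Algorithm 1.** Contract$(A)$, for a symmetric tensor of order $t\ge3$
>
> 1. Draw $j$ uniformly from $\{2,\dots,t-1\}$, and independent $g_1,\dots,g_{t-j}\sim N(0,I)$.
> 2. Let $\hat Q=A[g_1,\dots,g_{t-j}]$ and $\hat Q'=A[g_1,\dots,g_{t-j-1}]$.
> 3. Let $E_1,E_2$ be top singular vectors of the largest flattening of $\hat Q$. Put $E=E_1\otimes E_2$, so that $\langle\hat Q,E\rangle=\|\hat Q\|$.
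> 4. Contract $\hat Q'$ with $E$ to get $v\in\mathbb R^d$. Return $v/\|v\|$.

Here and below, normalizing the zero vector gives an arbitrary unit vector. One consequence concerns only the geometry of log-concave distributions.

**Theorem 3.** *Let $x\in\mathbb R^d$ be log-concave with mean zero and identity covariance. There is a set $U$ of at most $d^{C/\epsilon^{32}}$ unit vectors such that every unit $z$ with $\max_{u\in U}|\langle u,z\rangle|\le c\epsilon^6$ satisfies*
$$\sup_\theta\big|\Pr[\langle z,x\rangle\le\theta]-\Pr[N(0,1)\le\theta]\big|\le\epsilon.$$

For independent coordinates this is Lindeberg's condition, with $U$ the coordinate axes. Theorem 3 says that every log-concave distribution has a polynomial-size substitute for the axes. The cube shows that, for small fixed $\epsilon$, order $d$ vectors can be necessary.

### 2.2 Searching under constraints

The search runs on finite datasets $D_1,\dots,D_k$, identified with their empirical distributions. Their ramp rates are $\hat{\mathbf r}$. We scale the data so that $\|w^*\|\le1$. The parameters $\tau,\alpha,\beta,T,N,n_a,n_H$ are listed in Table 2 of the appendix.

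Given $a$, the *slabs* of $D_i$ are the nonempty sets $\{x\in D_i:\langle a,x\rangle\in[h\tau,(h+1)\tau)\}$, for $h\in\mathbb Z$. We add an artificial slab $S_0=N(a,I)$, which serves to control $\|w\|$.

The routine Probe$(S)$ draws $t$ uniformly from $\{1,3,4,\dots,T\}$. For $t=1$ it returns $c_1(S)/\|c_1(S)\|$ with a random sign. Otherwise it returns Contract$(c_t(S))$.

> **Algorithm 2.** Search$(b,\nu,\gamma_0,\dots,\gamma_m)$
>
> 1. Set $a=0\in\mathbb R^d$ and $H=0\in\mathbb R^{d\times d}$. Repeat lines 2–6 up to $n_a+n_H+1$ times.
> 2. Let $\Gamma=e^H/(1+\operatorname{tr}e^H)$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $1/N$.
> 3. Draw $y\sim N(0,\Gamma(I-\Pi))$ and let $w=a+y$.
> 4. If $|\|w\|^2-\nu|\le2\epsilon$ and $G_j(\hat{\mathbf r}(w,b))\le\gamma_j+\epsilon$ for all $0\le j\le m$, return $w$.
> 5. If some $G_j$ fails its test, take the first such $j$. Draw $i\sim\omega^{(j)}$ and $x\sim D_i$, and let $S$ be the slab of $D_i$ containing $x$. Otherwise let $S=S_0$.
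> 6. Make one of four moves, chosen uniformly:
>    - (a) Add $\pm\frac\alpha2M_S$ to $H$, with a random sign, where $M_S=c_2(S)/L^2$.
>    - (b) Add $-\frac\alpha2\Pi$ to $H$.
>    - (c) Add $\beta\cdot\text{Probe}(S)$ to $a$, and reset $H=0$.
>    - (d) If $\Pi\ne0$, add $\beta u$ to $a$ for a uniform unit $u$ in the range of $\Pi$, and reset $H=0$.

Here $L\ge2$ is a bound on the scale of the slabs' cumulants. Most runs fail, and we restart. A successful run needs a bounded number of lucky changes to $a$, each of inverse-polynomial probability. It also needs $O(\log d)$ lucky changes to $H$, each of constant probability.

Line 5 is what keeps the second probability constant. Guessing blindly which dataset has a wrong variance would cost a factor $k$ per step, and $k^{O(\log d)}$ overall. A violated constraint points to a useful slab with probability independent of $k$.

## 3 Related work

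Later work on rate constraints mostly uses Lagrangian games (Agarwal et al., 2018; Cotter et al., 2019a). The global guarantees assume an oracle for non-convex weighted learning, or compare against a convex surrogate, and they apply to mixtures. Cotter et al. (2019b) derandomize mixtures, at the price of leaving the model class. Chamon et al. (2023) bound the duality gap for sufficiently rich classes. For a single linear classifier, Olfat and Aswani (2018) constrain score means and variances across groups and treat the resulting non-convex problem iteratively. We know of no earlier polynomial-time global guarantee for Problems 1 and 2 under our assumptions.

Without constraints, Problem 1 includes proper agnostic learning. Polynomial regression gives an improper learner for log-concave data (Kalai et al., 2008). Proper learners with additive error are known for Gaussian data (Diakonikolas et al., 2021a; Tikhonov and Vasilyan, 2026), and Zheng (2026) gives a constant-factor approximation for log-concave data. The Gaussian learners search a low-dimensional subspace and discard the rest of $w^*$, which acts as noise. Under constraints that noise may be needed, as the examples of Section 1 show. Margin-based methods (Ben-David and Simon, 2000) take time exponential in a power of $\|x\|\|w\|$. For isotropic data this product is larger than our $RB$ by a factor of order $\sqrt d$.

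Klartag (2007) proved that most marginals of an isotropic log-concave distribution are nearly Gaussian. Klartag (2009) identified good directions explicitly when the distribution is symmetric in each coordinate. Theorem 3 needs no symmetry, but is quantitatively much weaker.

Several of our tools have clear antecedents. Appell polynomials and exponential tilts are central to the recent proofs of the KLS conjecture, which build on work of Song and Zhang (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). Bizeul et al. bound the $d\times d^{t-1}$ flattening of log-concave cumulants. The moment iteration in Lemma 1 follows Götze and Sambale (2019). Random contractions that succeed with inverse-polynomial probability come from tensor decomposition (Ma et al., 2016; Schramm and Steurer, 2017). The update of $H$ is matrix exponentiated gradient (Tsuda et al., 2005), used as in online learning of quantum states (Aaronson et al., 2018). Splitting weights into a structured part and a Gaussian part goes back to Servedio (2007). Diakonikolas et al. (2025) grow a subspace using moments conditioned on cells.

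## 4 Limits

Our exponents are far too large for practical use, and we report no experiments. Some growth is expected: even for Gaussian data without constraints, statistical query algorithms need complexity $d^{\Omega(1/\epsilon^2)}$ (Diakonikolas et al., 2021b).

Rates depend only on one-dimensional marginals, so one might hope that assumptions on those marginals would suffice. Log-concavity of the marginals does not.

**Theorem 4.** *There are constants $k=m$, $\kappa$ and $\epsilon$ with the following property. Take $p=1$ in Theorem 2, but require only that every one-dimensional marginal of each $P_i$ be log-concave. A randomized $d^{O(1)}$-time algorithm with the guarantee of Theorem 2 would then decide 3-SAT instances of size $n$ in randomized time $2^{\tilde O(\sqrt n)}$.*

*Proof.* We use the two-prover protocol of Harrow and Montanaro (2013). From a formula it gives, in time $2^{\tilde O(\sqrt n)}$, an operator $0\preceq M\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$. If the formula is satisfiable, some unit product vector $\phi$ has $\phi^*M\phi=1$. Otherwise all of them have $\phi^*M\phi\le1-c$.

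Let $V$ be the eigenspace of $M$ for eigenvalue $1$, viewed as a space of matrices. In the first case $V$ contains a matrix of rank one. In the second, the singular values of every $w\in V$ satisfy $\max_l\varsigma_l^2\le(1-c)\sum_l\varsigma_l^2$.

Regard $V$ as a real Euclidean space. Let $X$ be the projection onto $V$ of $g\otimes g'$, where all real and imaginary parts of $g,g'\in\mathbb C^D$ are independent standard normals. By unitary invariance, $\langle w,X\rangle$ has the law of $\sum_l\varsigma_l\operatorname{Re}(g_lg_l')$. The variables $\operatorname{Re}(g_lg_l')$ are independent and standard Laplace. So this law is symmetric and log-concave, with variance $2\sum\varsigma_l^2$ and fourth cumulant $12\sum\varsigma_l^4$.

For an integer $h$, put $\theta_i=i/h$ for $1\le i\le h^2$. Let $\mathcal D_i$ be the law of $X/\theta_i$, and require coverage $\frac12e^{-\theta_i}$ on it. Here $k=m=h^2$ and $\kappa=h^4$. A unit rank-one $w$, with $b=1$, is feasible.

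We claim that for some fixed $h$, no unsatisfiable instance has a classifier within $1/h$ of all its targets. Otherwise choose such an instance and classifier for every $h$. For large $h$ we must have $w\ne0$ and $b>0$, so we may scale to $b=1$. By monotonicity and symmetry, the scores $\langle w,X\rangle$ converge in law to a standard Laplace variable. Tight log-concave laws have uniformly bounded moments of each order, so the moments converge too. Hence $\sum\varsigma_l^4/(\sum\varsigma_l^2)^2\to1$, although this ratio is at most $1-c$. This proves the claim.

To decide the formula, run the algorithm with $\epsilon=1/(10h)$ and check its output on fresh samples. ∎

---

*Table 2: Parameters, as functions of $\epsilon$, $L\ge2$, $d$ and $k$. They satisfy $\beta\le\alpha\le\sqrt\alpha/2$.*

| Symbol | Value | Role |
|---|---|---|
| $\tau$ | $\epsilon/8$ | Slab width |
| $q$ | $\tau^3/(5L)$ | Smallest share of a heavy slab |
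| $\eta$ | $\tau^2/128$ | Threshold for cumulants |
| $T$ | $2\lceil3000L^2/\tau^2\rceil$ | Highest cumulant order |
| $\alpha$ | $\tau^2/(8L^2)$ | Tolerance for variances |
| $\beta$ | $(\eta/(2L))^3/4$ | Step length for $a$ |
| $p_0$ | $d^{-CT^4(L/\eta)^{12}}$ | Success probability of Probe |
| $N$ | $\lceil16\beta^{-2}\ln(12(k/q+1)/p_0)\rceil$ | Bound on the rank of $\Pi$ |
| $n_a$ | $\lfloor\beta^{-2}\rfloor$ | Bound on good updates of $a$ |
| $n_H$ | $(n_a+1)\lfloor4\alpha^{-2}\ln(d+1)\rfloor$ | Bound on good updates of $H$ |

## A Cumulants of concentrated data

**Lemma 1.** *If $\mathcal D$ is $(R,\ell)$-concentrated, then $\|c_t(\mathcal D)\|\le(4R\ell)^t$ for all $t\ge1$.*

*Proof.* Scale so that $R=1$. The Poincaré inequality makes all moments finite, and we treat generating functions as formal power series. Let $K(\theta)=\ln\mathbb E_Pe^{\langle\theta,x\rangle}$. Define the symmetric Appell tensors $\Psi_t(x)$ by
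$$e^{\langle\theta,x\rangle-K(\theta)}=\sum_{t\ge0}\langle\Psi_t(x),\theta^{\otimes t}\rangle.$$
Then $\Psi_0=1$, and $\mathbb E_P\Psi_t=0$ for $t\ge1$. Differentiating in $x$ gives $\partial_i\langle\Psi_t,E\rangle=\langle\Psi_{t-1},E[e_i]\rangle$ for symmetric $E$.

*Moments.* Let $f=\langle\Psi_t,E\rangle$ with $E$ symmetric and $\|E\|_F=1$. Put $f_j=\|\nabla^jf\|_F$, so that $f_t=1$. For $j<t$ the entries of $\nabla^jf$ have mean zero. Applying the Poincaré inequality to each entry gives $\|f_j\|_2\le\|f_{j+1}\|_2\le\dots\le1$, with norms taken under $P$.

Next apply the inequality to $f_j^{\ell/2}$, which is $C^1$ because $\ell>2$:
$$\mathbb Ef_j^\ell\le(\mathbb Ef_j^{\ell/2})^2+\tfrac{\ell^2}4\,\mathbb Ef_j^{\ell-2}f_{j+1}^2.$$
We have $(\mathbb Ef_j^{\ell/2})^2\le\mathbb Ef_j^2\cdot\mathbb Ef_j^{\ell-2}$. Hölder's inequality then gives $\|f_j\|_\ell^2\le1+\frac{\ell^2}4\|f_{j+1}\|_\ell^2$. By downward induction on $j$,
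$$\|f\|_2\le1,\qquad\|f\|_\ell\le\ell^t.\tag{2}$$

*The population.* By (2) and Cauchy–Schwarz, the $d^i\times d^j$ matrix $W_{ij}=\mathbb E_P\Psi_i\Psi_j^\top$ has operator norm at most $1$. Multiplying two generating functions and taking expectations gives
$$K(\theta+\theta')-K(\theta)-K(\theta')=\ln\Big(1+\sum_{i,j\ge1}\langle\theta^{\otimes i},W_{ij}\theta'^{\otimes j}\rangle\Big).$$
Compare the terms of bidegree $(i,j)$, where $i,j\ge1$ and $i+j=t$. The left side gives $\binom ti$ times the corresponding flattening of $c_t(P)$. The right side gives a sum of Kronecker products of $W$'s, symmetrized on each side, with coefficients of magnitude at most $1$. Each term has operator norm at most $1$. The number of terms is
$$\sum_n\binom{i-1}{n-1}\binom{j-1}{n-1}=\binom{t-2}{i-1}\le\binom ti.$$
Hence $\|c_t(P)\|\le1$ for $t\ge2$. For $t=1$ this holds by assumption.

*The subpopulation.* By (2), $|\mathbb E_{\mathcal D}f|\le(e^\ell\,\mathbb E_P|f|^\ell)^{1/\ell}\le e\ell^t$. So $Z_t=\mathbb E_{\mathcal D}\Psi_t$ has $\|Z_t\|_F\le e\ell^t$. Also
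$$\ln\mathbb E_{\mathcal D}e^{\langle\theta,x\rangle}-K(\theta)=\ln\Big(1+\sum_{t\ge1}\langle Z_t,\theta^{\otimes t}\rangle\Big).$$
Expanding the logarithm,
$$\|c_t(\mathcal D)-c_t(P)\|_F\le\sum_n\binom{t-1}{n-1}e^n\ell^t=e(1+e)^{t-1}\ell^t\le\tfrac34(4\ell)^t.$$
Adding $\|c_t(P)\|\le1$ finishes the proof. ∎

## B Random contractions

We will need cumulants up to order $\mathrm{poly}(L/\epsilon)$, at values exponentially small in the order. It therefore matters that the correlation in the next lemma does not depend on $t$.

**Lemma 2.** *Let $A$ be symmetric of order $t\ge3$, with $\|A\|\le1$. Let $\|z\|\le1$ and $|A[z^t]|\ge\xi^t$, where $0<\xi\le1$. Then $u=\mathrm{Contract}(A)$ satisfies*
$$\Pr[\langle u,z\rangle\ge\xi^3/8]\ge d^{-Ct^4/\xi^{12}}.$$

*Proof.* *One contraction.* For $d_1\times d_2$ matrices $M_i$ and independent standard normals $g_i$, Theorem 4.1.1 of Tropp (2015) states that
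$$\mathbb E\Big\|\sum_ig_iM_i\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_iM_iM_i^\top\Big\|,\Big\|\sum_iM_i^\top M_i\Big\|\Big\}^{1/2}.$$
Let $F$ be symmetric, of order between $3$ and $t$. Take $M_i$ block diagonal, with the flattenings of $F[e_i]$ as its blocks. Each block of either sum on the right is a Gram matrix of a flattening of $F$. So, with $\Lambda=\sqrt{2\ln(2td^t)}$,
$$\mathbb E\|F[g]\|\le\Lambda\|F\|.\tag{3}$$

*The right order.* Put $\delta=\xi^3/2$ and $\mu_j=\|A[z^{t-j}]\|$ for $2\le j\le t$. Let $j$ maximize $\mu_j\delta^j$. Since $3(t-2)\ge t$,
$$\mu_t\delta^t\le\delta^t<\xi^t\delta^2\le\mu_2\delta^2.$$
Thus $j<t$, $\mu_j>0$, and $\mu_{j+i}\le\delta^{-i}\mu_j$ for $0\le i\le t-j$. Line 1 picks this $j$ with probability at least $1/t$. Assume that it does.

*Shifted inputs.* Run lines 2–4 with $z+\rho g_l$ in place of each $g_l$, where $\rho=\delta^2/(32t\Lambda)$. Put $Q=A[z^{t-j}]$ and $Q'=A[z^{t-j-1}]$. Expanding multilinearly and applying (3) repeatedly,
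$$\mathbb E\|\hat Q-Q\|\le\sum_{i\ge1}\binom{t-j}i(\rho\Lambda)^i\mu_{j+i}\le\mu_j\big((1+\rho\Lambda/\delta)^t-1\big)\le\frac{\delta\mu_j}{16}.$$
The same computation with $\mu_{j+1+i}$ gives $\mathbb E\|\hat Q'-Q'\|\le\mu_j/16$. By Markov's inequality, with probability at least $3/4$,
$$2\|\hat Q-Q\|+\|\hat Q'-Q'\|\le\mu_j/2.$$
Both $E$ and $E\otimes z$ have rank at most one across a flattening, and Frobenius norm at most $1$. So on this event
$$\langle v,z\rangle=\langle\hat Q',E\otimes z\rangle\ge\langle Q,E\rangle-\|\hat Q'-Q'\|\ge\mu_j-2\|\hat Q-Q\|-\|\hat Q'-Q'\|\ge\mu_j/2.$$
Also $\|v\|\le\|\hat Q'\|\le2\mu_j/\delta$. Hence $\langle u,z\rangle\ge\delta/4=\xi^3/8$.

*Removing the shift.* The likelihood ratio of the inputs $(z+\rho g_l)_l$ with respect to $(\rho g_l)_l$ has second moment at most $e^{t/\rho^2}$. By Cauchy–Schwarz, the inputs $(\rho g_l)_l$ succeed with probability at least $\frac9{16}e^{-t/\rho^2}$. Positive scaling of the inputs does not change the output, so the same holds for $(g_l)_l$. Finally, $t/\rho^2=O(t^4\xi^{-12}\ln d)$. ∎

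**Definition 2.** A distribution $S$ is *regular* if $\|c_t(S)\|\le L^t$ for $1\le t\le T$. A vector $v$ is *quiet* on $S$ if $|c_t(S)[v^t]|\le\eta^t$ for all $t\in\{1,3,4,\dots,T\}$. Otherwise it is *loud*.

**Corollary 1.** *If $S$ is regular, $\|v\|\le2$ and $v$ is loud on $S$, then $\Pr[\langle\mathrm{Probe}(S),v\rangle\ge\beta]\ge p_0$.*

*Proof.* Probe picks an order $t$ witnessing loudness with probability at least $1/T$. If $t=1$, one of the two signs gives inner product at least $\eta/L\ge\beta$. Otherwise apply Lemma 2 with $A=c_t(S)/L^t$, $z=v/2$ and $\xi=\eta/(2L)$. ∎

## C Gaussian approximation

**Lemma 3.** *Let $S$ be regular, let $\|v\|\le2$, and let $v$ be quiet on $S$. Put $Y=\langle v,x\rangle$ for $x\sim S$, and let $Z\sim N(0,\operatorname{Var}Y)$. Then for all $\theta$,*
$$|\mathbb E\sigma(\theta+Y)-\mathbb E\sigma(\theta+Z)|\le\tau.$$
*If $Y$ has mean $0$ and variance $1$, the distribution functions of $Y$ and $Z$ also differ by at most $\tau$.*

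*Proof.* Center $Y$. This changes the ramp expectation by at most $\eta$. Put $V=\operatorname{Var}Y\le8L^2$ and $\Omega=16/\tau$, and define the entire functions
$$h(\zeta)=\sum_{t=3}^Tc_t(S)[v^t]\,\zeta^t,\qquad\psi(\zeta)=e^{V\zeta^2/2+h(\zeta)}=\sum_{t\ge0}\psi_t\zeta^t.$$
For $|\zeta|\le2\Omega$ we have $|h(\zeta)|\le2\eta|\zeta|\le1$. So $|\psi(\zeta)|\le M:=\exp(16L^2\Omega^2+1)$ there. Cauchy's estimate gives $|\psi_t|\le M(2\Omega)^{-t}$.

The first $T$ cumulants determine the first $T$ moments, so $\psi_t=\mathbb EY^t/t!$ for $t\le T$. Let $\zeta$ be real with $|\zeta|\le\Omega$. Since $T$ is even, Taylor's theorem puts $\mathbb Ee^{\mathrm i\zeta Y}$ within $\psi_T|\zeta|^T$ of $\sum_{t<T}\psi_t(\mathrm i\zeta)^t$. Bounding the tail of the series for $\psi$ geometrically,
$$|\mathbb Ee^{\mathrm i\zeta Y}-\psi(\mathrm i\zeta)|\le3M\Big(\frac{|\zeta|}{2\Omega}\Big)^T\le3M2^{-T}|\zeta|\le\eta|\zeta|,$$
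where the last step uses the value of $T$. Also $|\psi(\mathrm i\zeta)-e^{-V\zeta^2/2}|\le2|h(\mathrm i\zeta)|\le4\eta|\zeta|$. So the characteristic functions of $Y$ and $Z$ differ by at most $5\eta|\zeta|$ on $[-\Omega,\Omega]$.

We use Esseen's smoothing inequality (Feller, 1971, XVI.3). If two centered laws have characteristic functions $\varphi_1,\varphi_2$, and the second has density at most $1$, their distribution functions differ by at most
$$\frac1\pi\int_{-\Omega}^\Omega\frac{|\varphi_1(\zeta)-\varphi_2(\zeta)|}{|\zeta|}\,d\zeta+\frac{24}{\pi\Omega}.$$
With our estimate this is at most $10\eta\Omega/\pi+24/(\pi\Omega)<0.9\tau$. For the second claim, apply it to $Y$ and $Z$. For the first, apply it to $W-Y$ and $W-Z$, where $W$ is independent and uniform on $[-\frac12,\frac12]$. Then use $\mathbb E\sigma(\theta+Y)=\Pr[W-Y\le\theta]$ and $\eta\le0.1\tau$. ∎

**Proof of Theorem 3.** By the KLS theorem and Lemma 1, the law $P$ of $x$ is regular for an absolute constant $L$. Then $\beta$ is a constant multiple of $\epsilon^6$, and $p_0\ge d^{-C/\epsilon^{32}}$.

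Take a maximal $\beta/2$-separated subset of the unit vectors that are loud on $P$. It has at most $(5/\beta)^d$ points. Let $U$ consist of $1+\lceil d\ln(5/\beta)/p_0\rceil$ independent outputs of Probe$(P)$. By Corollary 1 and a union bound, with positive probability every point of the subset has inner product at least $\beta$ with some member of $U$. Every loud unit vector then has inner product at least $\beta/2$ with some member. So a unit $z$ with $\max_u|\langle u,z\rangle|<\beta/2$ is quiet, and Lemma 3 applies. ∎

## D Analysis of the search

A slab of $D_i$ is *heavy* if it contains at least $q|D_i|$ points. We also count $S_0$ as heavy. The datasets are *admissible* if $\|\mathbb E_{D_i}xx^\top\|\le L^2$ for all $i$ and, for every $a$, all heavy slabs of every $D_i$ are regular.

**Lemma 4.** *Let the datasets be admissible. Suppose some $w^*$ satisfies $\|w^*\|\le1$, $|\|w^*\|^2-\nu|\le\epsilon$, and $G_j(\hat{\mathbf r}(w^*,b))\le\gamma_j$ for $0\le j\le m$. Then Algorithm 2 returns a vector with probability at least $(dk)^{-\mathrm{poly}(L/\epsilon)}$.*

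*Proof.* Write $z=w^*-a$. An update $a\leftarrow a+\beta u$ is *good* if $\langle u,z\rangle\ge\beta$. An update $H\leftarrow H+\frac\alpha2M$ is *good* if $\|M\|\le1$ and $z^\top Mz-\operatorname{tr}(\Gamma M)\ge\alpha$. We consider histories in which every update is good.

*Step 1: such histories are short.* A good update of $a$ lowers $\|z\|^2$ by at least $\beta^2$. So there are at most $n_a$ of them, and always $\|z\|\le1$ and $\|a\|\le2$. In particular, $S_0$ is regular.

While $a$ is fixed, consider
$$\Phi(H)=\ln(1+\operatorname{tr}e^H)-z^\top Hz.$$
It starts at $\ln(d+1)$, and it is nonnegative because $\|z\|\le1$. The Golden–Thompson inequality and $e^{\alpha M/2}\preceq I+\frac\alpha2M+\frac{\alpha^2}4I$ show that a good update satisfies
$$\Phi(H+\tfrac\alpha2M)-\Phi(H)\le\tfrac\alpha2\big(\operatorname{tr}(\Gamma M)-z^\top Mz\big)+\tfrac{\alpha^2}4\le-\tfrac{\alpha^2}4.$$
So there are at most $n_H$ good updates of $H$ in total.

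*Step 2: a good continuation is likely enough.* Put $p_1=\tau/32$ and $p_2=\tau p_03^{-N}/16$. We claim that after any such history, one of the following holds for the next iteration:

- (i) with probability at least $p_1$, it returns or makes a good update of $H$;
- (ii) with probability at least $p_2$, it makes a good update of $a$.

*Case A: $\|\Pi z\|^2\ge\alpha$.* The rank of $\Pi$ is at most $N$, so the unit sphere of its range has a $1$-net of size at most $3^N$. A uniform unit $u$ in that range therefore has $\langle u,z\rangle\ge\|\Pi z\|/2\ge\beta$ with probability at least $3^{-N}$. Either the iteration returns with probability at least $1/2$, or move (d) gives (ii).

*Case B: $\|\Pi z\|^2<\alpha$ and $\operatorname{tr}(\Gamma\Pi)\ge2\alpha$.* Move (b) is good, so (i) holds.

*Case C: $\operatorname{tr}(\Gamma\Pi)<2\alpha$.* Call $y$ *typical* if $\|y\|\le2$ and, on every heavy slab $S$, it is quiet and satisfies
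$$|y^\top M_Sy-\operatorname{tr}(\Gamma M_S)|\le3\alpha.\tag{4}$$
We first show that $y$ is typical with probability at least $1/2$. Its covariance $\Gamma'=\Gamma(I-\Pi)$ has trace at most $1$ and norm at most $1/N$. So $\Pr[\|y\|>2]\le1/4$.

Fix a heavy $S$, and let $u=\mathrm{Probe}(S)$ be independent of $y$. Conditioning first on $y$ (Corollary 1) and then on $u$,
$$p_0\Pr[\|y\|\le2\text{ and }y\text{ is loud on }S]\le\Pr[\langle u,y\rangle\ge\beta]\le e^{-N\beta^2/2}.$$
Since $0\preceq M_S\preceq I$, the matrix $J=\Gamma'^{1/2}M_S\Gamma'^{1/2}$ has $\|J\|\le1/N$ and $\|J\|_F^2\le1/N$. For $J\succeq0$, Lemma 1 of Laurent and Massart (2000) gives
$$\Pr\big[|g^\top Jg-\operatorname{tr}J|>2\|J\|_F\sqrt\theta+2\|J\|\theta\big]\le2e^{-\theta}.$$
With $\theta=N\alpha^2/16$, the threshold is at most $\alpha$. Also $|\operatorname{tr}J-\operatorname{tr}(\Gamma M_S)|\le\operatorname{tr}(\Gamma\Pi)<2\alpha$. So (4) fails with probability at most $2e^{-N\alpha^2/16}$. There are at most $k/q+1$ heavy slabs, and by the choice of $N$ their failure probabilities sum to at most $1/4$.

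Now fix a typical $y$. Call a heavy slab $S$ *informative* if $z$ is loud on it, or if
$$|z^\top M_Sz-\operatorname{tr}(\Gamma M_S)|\ge\alpha.\tag{5}$$
On a heavy slab that is not informative, both $y$ and $z$ are quiet. By (4), the variances of their scores differ by at most $2L^2\cdot4\alpha=\tau^2$, so the standard deviations differ by at most $\tau$. If such a slab belongs to a dataset, then
$$|r(S;w,b)-r(S;w^*,b)|\le5\tau.\tag{6}$$
Indeed, replacing $\langle a,x\rangle$ by the slab's left endpoint costs $\tau$ for each classifier. Lemma 3 costs another $\tau$ for each. The two Gaussian expectations differ by at most $\tau$, since $\sigma$ is $1$-Lipschitz.

Slabs that are not heavy contain at most a $2\tau$ share of each dataset. To see this, note that $\mathbb E_{D_i}|\langle a,x\rangle|\le2L$, so at most a $\tau$ share has $|\langle a,x\rangle|>2L/\tau$. The remaining points meet at most $5L/\tau^2=\tau/q$ slabs.

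Suppose $G_j$ is the first goal to fail its test. By (1) and (6), with $S$ drawn as in line 5,
$$8\tau=\epsilon<G_j(\hat{\mathbf r}(w,b))-G_j(\hat{\mathbf r}(w^*,b))\le\mathbb E_S|r(S;w,b)-r(S;w^*,b)|\le7\tau+\Pr[S\text{ is informative}].$$
Suppose instead that only the norm test fails. Then $S_0$ is informative, because otherwise
$$\big|\|w\|^2-\|w^*\|^2\big|\le2|\langle a,y\rangle|+2|\langle a,z\rangle|+\big|\|y\|^2-\|z\|^2\big|\le4\eta+\tau^2\le\epsilon,$$
and the test would pass.

So with probability at least $\tau/2$, the iteration returns or selects an informative slab. If the slab satisfies (5), move (a) is chosen with the correct sign with probability $1/8$, and this update is good. If $z$ is loud on the slab, move (c) is chosen and is good with probability at least $p_0/4$. One of the events "returns, or selects a heavy slab satisfying (5)" and "selects a heavy slab on which $z$ is loud" has probability at least $\tau/4$. This gives (i) or (ii).

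*Step 3: multiplying the probabilities.* Consider a history with $i$ good updates of $a$ and $h$ good updates of $H$, and no other updates. By Steps 1 and 2 and downward induction on $i+h$, the algorithm goes on to return with probability at least $p_2^{\,n_a-i}p_1^{\,n_H+1-h}$. At the start this is $p_2^{\,n_a}p_1^{\,n_H+1}$. Both $n_a$ and $\ln(1/p_1)$ are at most $\mathrm{poly}(L/\epsilon)$. Both $n_H$ and $\ln(1/p_2)$ are at most $\mathrm{poly}(L/\epsilon)\ln(dk)$. ∎

## E Generalization

**Lemma 5.** *Let every $\mathcal D_i$ be $(R,\ell)$-concentrated with $R\ge1$, and let $L=C(R\ell/\epsilon)^2$ for a sufficiently large $C$. Draw each $D_i$ as $n=(dk)^{\mathrm{poly}(L/\epsilon)}$ independent samples. With probability at least $0.99$, the datasets are admissible, and for all $(w,b)$ every empirical ramp rate is within $\epsilon$ of its true value.*

*Proof.* The choice of $L$ ensures that $4R(\ell+\ln(2/q))\le L/2$.

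Exponentiating the cumulant series and using Lemma 1, each coordinate satisfies $\mathbb E_{\mathcal D_i}x_l^{2T}\le(2T)!\,(8R\ell)^{2T}$. By Hölder's inequality, every monomial $f$ of degree at most $T$ has $L_2(\mathcal D_i)$ norm at most $M=(16TR\ell)^T$.

Consider all sets $W=\{x:\langle a,x\rangle\in I\}$, where $I$ is any interval. They cut out at most $n^{Cd}$ subsets of $n$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\sup_W\big|\mathbb E_{D_i}[f\mathbf 1_W]-\mathbb E_{\mathcal D_i}[f\mathbf 1_W]\big|\le CM\sqrt{d\ln n/n}.$$
Sum over the at most $k(d+1)^T$ pairs $(i,f)$ and apply Markov's inequality. With probability at least $0.99$, all these deviations are at most
$$\Delta=Ck(d+1)^TM\sqrt{d\ln n/n}.$$
Assume $\Delta\le q/2$. A ramp rate is an average of halfspace probabilities, so the case $f=1$ proves the claim about rates.

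If $W$ defines a heavy slab $S$ of $D_i$, then $\mathcal D_i(W)\ge q/2$. The conditional law of $\mathcal D_i$ on $W$ is therefore $(R,\ell+\ln(2/q))$-concentrated. By Lemma 1, its cumulants have norm at most $(L/2)^t$.

The moments of order at most $T$ of this law and of $S$ are bounded by $2M/q$, and they differ by at most $3M\Delta/q^2$. Each cumulant entry of order at most $T$ is a polynomial in these moments, of degree at most $T$, whose coefficients have absolute sum at most $T^{2T}$. So the cumulant tensors differ in Frobenius norm by at most $(dTM/q)^{CT}\Delta$.

An $n$ of the stated size makes this quantity at most $1$, and also gives $\Delta\le\min\{q/2,1/d\}$. Then $\|c_t(S)\|\le(L/2)^t+1\le L^t$. Finally,
$$\|\mathbb E_{D_i}xx^\top\|\le2\|c_2(\mathcal D_i)\|+\|c_1(\mathcal D_i)\|^2+d\Delta\le\tfrac34L^2+1\le L^2.\qquad∎$$

## F Overall running time

**Proof of Theorem 1.** Replace $x$ by $Bx$ and $w$ by $w/B$. The norm bound becomes $1$, the regularizer becomes $\frac12\lambda B^2\|w\|^2$, and the distributions are $(1+RB,\ell)$-concentrated. Draw datasets as in Lemma 5, and assume its conclusion.

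Enumerate all multiples of $\epsilon$ in the ranges
$$\gamma_0\in[-2,2],\qquad\nu\in[0,1],\qquad|b|\le L/\epsilon+1.$$
For each triple, run Algorithm 2 with bounds $\gamma_j+3\epsilon$ for $0\le j\le m$. Repeat it $(dk)^{\mathrm{poly}(L/\epsilon)}$ times, enough to raise the probability in Lemma 4 to $0.99$. Among all returned pairs, output one with the least empirical objective. Every returned pair has true goal values at most $\gamma_j+5\epsilon$.

Let $(w^*,b^*)$ be feasible, with $\|w^*\|\le1$ and objective at most $\mathrm{OPT}_B+\epsilon$. Write $G_0^*=G_0(\mathbf r(w^*,b^*))$. Clipping $b^*$ to magnitude at most $L/\epsilon+1/2$ changes each empirical rate by at most $\epsilon$, by Markov's inequality. Rounding it to the grid costs another $\epsilon$, and sampling costs a third. So Lemma 4 applies for this $b$, some $\gamma_0\in[G_0^*,G_0^*+\epsilon]$, and some $\nu$ within $\epsilon$ of $\|w^*\|^2$.

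With probability at least $0.99$, a run with these values returns. Its result satisfies
$$G_0(\hat{\mathbf r}(w,b))\le G_0^*+5\epsilon,\qquad\|w\|^2\le\|w^*\|^2+3\epsilon.$$
The selected output therefore has true objective at most $\mathrm{OPT}_B+7\epsilon+\frac32\epsilon\lambda B^2$. Replacing $\epsilon$ by $\epsilon/7$ gives the stated accuracy.

One iteration evaluates $m+1$ goals, forms one cumulant tensor of order at most $T$, and decomposes matrices with at most $d^T$ entries. This costs $(m+1)\,\mathrm{poly}(k,n)\,(dT)^{O(T)}$, and the time bound follows. ∎

**Proof of Theorem 2.** We use the fact that a log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5).

*Choosing coordinates.* Work first in the coordinates of the hypothesis. Every marginal of $\mathcal D_1$ along a unit vector has density at most $1/p$, and hence variance at least $p^2/12$. Its second moment is at most $2\kappa/p$, and its fourth moment is at most $C\kappa^2/p$. Draw a separate sample of size $\mathrm{poly}(d\kappa/p)$ from $\mathcal D_1$. By Chebyshev's inequality, with probability at least $0.99$ its mean and covariance satisfy
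$$\|\hat\mu\|^2\le3\kappa/p,\qquad(p^2/24)I\preceq\hat\Sigma\preceq(3\kappa/p)I.$$
Transform all data by $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)$. Up to an orthogonal map, the result does not depend on the initial coordinates, so the algorithm need not know them.

For $\kappa_1=C\kappa/p^3$, every $P_i$ now has covariance between $I/\kappa_1$ and $\kappa_1I$, and mean of norm at most $\sqrt{\kappa_1}$. By the KLS theorem, every $\mathcal D_i$ is $(C\sqrt{\kappa_1},\,3+\ln(1/p))$-concentrated.

*Passing to the ramp.* Put $B=2\sqrt{\kappa_1}/(p\epsilon)$. Whenever $\|w\|\ge B/2$,
$$|s(\mathcal D_i;w,b)-r(\mathcal D_i;w,b)|\le\Pr_{\mathcal D_i}\big[|\langle w,x\rangle-b|\le\tfrac12\big]\le\frac{\sqrt{\kappa_1}}{p\|w\|}\le\epsilon.\tag{7}$$
Take a feasible point $(w^*,b^*)$ of Problem 1 within $\epsilon$ of the optimum. If $w^*=0$, replace it by a nonzero vector and a bias of large magnitude, changing each rate by at most $\epsilon$. Scale the pair so that $\|w^*\|=B$. By (7), its ramp rates are within $2\epsilon$ of the original 0/1 rates.

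Run the procedure from the proof of Theorem 1 with $\lambda=0$, with bounds $\gamma_j+2\epsilon$, and with the single value $\nu=1$. The analysis there applies to this $(w^*,b^*)$. Every returned vector has norm at least $B\sqrt{1-2\epsilon}\ge B/2$, so (7) holds for the output as well. Its 0/1 constraint violations and excess objective are therefore $O(\epsilon)$. Divide $\epsilon$ by a constant and undo the affine map. The three failure probabilities sum to less than $0.1$, and $(1+RB)\ell/\epsilon\le\mathrm{poly}(\kappa/(p\epsilon))$. ∎
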